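# Communication Delays Enlarge the Stability Range of Diffusion LMS: Exact Condition and Sharp Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion Least-Mean-Square (LMS) networks keep their sufficient condition for mean stability when the agents combine delayed estimates. This has been taken to mean that delays do not affect stability. We show that they can enlarge the stability range by an unbounded factor, and we determine by how much. For Gaussian regressors, uniform weights and nearly regular networks, we derive an exact mean-square stability condition. We then prove that unequal delays of size $L$ act like a division of the filter length $M$ by $L$, until a barrier set by the neighborhood size $D$ is reached. No delays of that size do better. For unit-variance white regressors and $D\le M$, the largest step-size range that delays can produce has order $\sqrt{D/M}$ on every such network. On a complete network of $N$ agents it has order $\max\{\sqrt{N/M},N/M\}$, so even the classical bound $2/\lambda_{\max}$ can be exceeded by an arbitrary factor. As a consequence, unequal delays up to a sharp threshold cost only a constant factor in convergence speed, while shorter but equal delays can cost a factor $L$.

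## I. Introduction

Adaptive networks estimate a parameter vector from streaming data by alternating local stochastic-gradient updates with averaging among neighbors [2], [3]. Two effects limit their step-size $\mu$. The mean error diverges when $\mu$ exceeds $2/\lambda_{\max}$. The gradient noise, which grows with the current error, imposes a second limit that is much smaller for long filters [4]. Cooperation reduces this noise by an amount that depends on the whole topology [5], [6].

Delay is usually regarded as a threat to stability. It shrinks the step-size range of an LMS filter with delayed updates [7], and it destabilizes consensus beyond a threshold [8]. Hua, Nassif, Richard, Wang and Sayed [1] asked whether link delays affect the stability and performance of diffusion LMS. They proved that $\mu<2/\lambda_{\max}$ remains sufficient for mean stability, and they treated mean-square stability through a small step-size approximation. They concluded that the convergence condition is unaffected. Their simulations also showed a lower steady-state error and slower convergence at a fixed step-size. Later work has produced delay-independent step-sizes for deterministic convex problems [9], and step-sizes independent of computation delays for stochastic nonconvex problems [10]. The slowdown caused by delays in strongly coupled networks is analyzed in [11]. These are guarantees of robustness, and none of them asserts a gain in stability.

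The true stability range matters because a larger step-size is the natural remedy for the slowdown. If the range were fixed, delays of size $L$ would cost a factor $L$ in the best achievable speed. In this paper we show that the range is not fixed. For unit-variance white regressors, the findings are as follows.

1. Without delays, stability requires $\mu<\min\{2,4N/M\}$. With suitable delays, every nearly regular network with $N\ge7$ and $D\le M$ is stable up to $\mu\asymp\sqrt{D/M}$, and no delays give more. Seven agents can therefore have a range of order $M^{-1/2}$ instead of $M^{-1}$.
2. For delays of size $L$, a two-sided law gives the stability range and the steady-state error in terms of the delay-free network. Independent random delays attain it.
3. If $N\ge4M$ fully connected agents lie on a line and travel time equals distance, the range has order $N/M$. This order is also optimal.
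4. On a complete network with $\sqrt M\le N\ll M$, unequal delays preserve the order of the delay-free convergence rate if and only if $L$ is at most of order $\sqrt{M/N}$. Equal delays lose a factor $L$.

Our exact condition is an instance of the mean-square small-gain principle [12], which was applied to averaging with delays and link failures in [13]. Its delay-free form corresponds to the effective number of neighbors of [5]. Qualitative stabilization by distributed or random delays is known for coupled oscillators and maps [14], [15]. To our knowledge, the enlargement for adaptive networks and the matching bounds are new.

Section II describes the model. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The proofs are in the appendices.

*Notations:* $\mathbf 1$ is the all-ones vector, $\rho(\cdot)$ is the spectral radius, $X^*$ is the conjugate transpose, and $j=\sqrt{-1}$. The matrix $X^{\circ2}$ has entries $|X_{k\ell}|^2$. The symbol $\preceq$ denotes the semidefinite order, while $\le$ is entrywise. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

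## II. Data Model and Diffusion Strategies

Agents $k=1,\dots,N$ form a connected undirected graph. At time $i\ge0$, agent $k$ observes $x_{k,i}\in\mathbb R^M$ and $d_{k,i}=x_{k,i}^\top w^o+v_{k,i}$, where $w^o$ is unknown. Let $\mathcal N_k$ be the neighborhood of $k$, including $k$ itself, and let $n_k=|\mathcal N_k|$. We study the algorithm of [1] with the uniform combination rule used there:

$$
\psi_{k,i}=w_{k,i-1}+\mu x_{k,i}\big(d_{k,i}-x_{k,i}^\top w_{k,i-1}\big),\qquad
w_{k,i}=\frac1{n_k}\sum_{\ell\in\mathcal N_k}\psi_{\ell,i-\tau_{\ell k}}. \tag{1}
$$

The initial condition consists of deterministic values $\psi_{k,i}$ for $i<0$. We call $t_{k\ell}=1+\tau_{\ell k}$ the *length* of a link. The word "link" excludes self-loops.

**Assumption 1 (Data).** The regressors are $\mathcal N(0,R)$ with $R\succ0$. The noises have mean zero and variance $\sigma^2$. All these variables are mutually independent.

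**Assumption 2 (Network).** The delays are nonnegative integers with $\tau_{\ell k}=\tau_{k\ell}$ and $\tau_{kk}=0$. With $D=\min_kn_k\ge2$, all neighborhoods satisfy $n_k\le2D$.

Let $\widetilde w_{k,i}=w^o-w_{k,i}$. We call (1) *mean-square stable* if, for $\sigma=0$ and every initial condition, $\mathbb E\|\widetilde w_{k,i}\|^2\to0$ for all $k$. The *stability limit* $\mu^\star(\tau)$ is the supremum of all $\bar\mu$ such that every $\mu\in(0,\bar\mu)$ is stable. The network excess mean-square error is

$$
\mathrm{EMSE}=\lim_{i\to\infty}\frac1N\sum_k\mathbb E\,\widetilde w_{k,i}^\top R\,\widetilde w_{k,i}.
$$

## III. Performance Analysis

Assumptions 1 and 2 are in force throughout. No small step-size approximation is made.

### A. Error Recursion

Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $R$, and put $b_m=1-\mu\lambda_m$. Let $e^m_{k,i}$ and $g^m_{k,i}$ be the $m$-th coordinates, in an eigenbasis of $R$, of

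$$
\sqrt{n_k}\,\widetilde w_{k,i}\qquad\text{and}\qquad
\sqrt{n_k}\big[(x_{k,i}x_{k,i}^\top-R)\widetilde w_{k,i-1}+x_{k,i}v_{k,i}\big].
$$

Put $s_{k\ell}=(n_kn_\ell)^{-1/2}$ for $\ell\in\mathcal N_k$, and $s_{k\ell}=0$ otherwise. Apart from terms containing the initial condition, (1) becomes

$$
e^m_{k,i}=\sum_\ell s_{k\ell}\big(b_me^m_{\ell,i-t_{k\ell}}-\mu g^m_{\ell,i+1-t_{k\ell}}\big). \tag{2}
$$

The matrix $S=[s_{k\ell}]$ is symmetric and similar to a stochastic matrix, so $-I\preceq S\preceq I$. Its nonzero entries, and the row sums of $S^{\circ2}$, lie in $[1/(2D),1/D]$. Define

$$
S(z)=[s_{k\ell}z^{t_{k\ell}}],\qquad
H_b(z)=(I-bS(z))^{-1}S(z)=\sum_{t\ge1}h_b(t)z^t,\qquad
K(b)=\sum_{t\ge1}h_b(t)^{\circ2}. \tag{3}
$$

The symmetric matrix $K(b)$ measures how much gradient noise from one agent reaches another. Without delays, it equals

$$
K_0(b)=\sum_{p\ge1}b^{2p-2}(S^p)^{\circ2}.
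$$

### B. Exact Mean-square Stability Condition

Let $W_m=\mu^2\lambda_m^2K(b_m)$. Let $\mathcal W$ be the linear map that sends $(u^1,\dots,u^M)$, with $u^m\in\mathbb R^N$, to the vectors $W_m(u^m+\sum_{m'}u^{m'})$. Define the *load* $\omega$ and the *average load* $\bar\omega$ by

$$
\Omega=\sum_mW_m,\qquad\omega=\rho(\Omega),\qquad\bar\omega=\mathbf 1^\top\Omega\mathbf 1/N.
$$

We write $\omega_0$ and $\bar\omega_0$ for their values without delays.

**Theorem 1 (Exact condition).** *Algorithm (1) is mean-square stable if and only if every $K(b_m)$ is finite and $\rho(\mathcal W)<1$. Moreover, $\omega\le\rho(\mathcal W)\le2\omega$. For $R=\lambda I$, the condition reads*

$$
\mu^2\lambda^2(M+1)\,\rho\big(K(1-\mu\lambda)\big)<1. \tag{4}
$$

*If $\omega\le1/4$, then $\sigma^2\bar\omega/2\le\mathrm{EMSE}\le2\sigma^2(\bar\omega+4\omega^2)$.*

*Proof:* See Appendix A.

### C. Delays of a Given Size

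Noise samples that travel along different paths add coherently only if the paths have equal length. Unequal delays break these ties. We measure this effect by a local index.

Let $N\ge7$, and fix an integer $L\ge1$. If $D\ge7$, let $\mathcal E_k$ be the set of links at $k$. Otherwise, let $\mathcal E_k$ be any six links that form a connected subgraph containing $k$. Define

$$
Y_k(\theta)=\sin^2\theta+\sum_{e\in\mathcal E_k}\sin^2(t_e\theta),\qquad
\Delta=\max_k\frac1{2\pi}\int_\Theta\frac{D^2}{Y_k(\theta)^2}\,d\theta, \tag{5}
$$

where $\Theta=\{\theta\in[-\pi,\pi]:\operatorname{dist}(\theta,\pi\mathbb Z)>1/(4L)\}$.

**Theorem 2 (Two-sided law).** *Let $\mu\lambda_{\max}(R)\le1$.*

*(a) If all lengths are at most $2L$, then*

$$
\omega\ge\frac1{64}\Big(\frac{\omega_0}L+\frac{\mu^2\operatorname{Tr}R^2}D\Big). \tag{6}
$$

*(b) If $N\ge7$ and all link lengths lie in $[L,2L)$, then*

$$
\omega\le C\Big(\frac{\omega_0}L+(1+\Delta)\frac{\mu^2\operatorname{Tr}R^2}D\Big). \tag{7}
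$$

*Both bounds also hold with $\bar\omega,\bar\omega_0$ in place of $\omega,\omega_0$.*

*Proof:* See Appendix B.

**Lemma 1 (Random delays).** *Let $N\ge7$, and let the link lengths be independent and uniform on $\{L,\dots,2L-1\}$. For every $T\ge1$,*

$$
\mathbb P(\Delta>CT)\le Ne^{-cD}/T.
$$

*There is also an absolute constant $\Delta_0$ such that $\Delta\le\Delta_0$ holds with positive probability on every network, and with probability at least $1-Ne^{-cD}$.*

*Proof:* See Appendix C.

We call a delay pattern *dispersed of size $L$* if its link lengths lie in $[L,2L)$ and $\Delta\le\Delta_0$. This property does not depend on $\mu$, $M$ or $R$. For every dispersed pattern and every $\mu\le1/\lambda_{\max}$,

$$
\omega\asymp\frac{\omega_0}L+\frac{\mu^2\operatorname{Tr}R^2}D, \tag{8}
$$

and likewise for $\bar\omega$. For white regressors, $\omega_0$ is proportional to $M$, so the first term is the load of a delay-free network with filter length $M/L$. The second term is the noise received directly from the neighbors, which delays cannot remove in this range of step-sizes.

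### D. The Largest Range That Delays Can Produce

Theorem 2 concerns step-sizes below $1/\lambda_{\max}$. Without delays, the mean error fails to converge for $\mu\ge2/\lambda_{\max}$, whatever the size of the network. Propagation delays can remove this restriction.

**Theorem 3 (Agents on a line).** *Let the network be complete. Place the agents at distinct integers $y_1,\dots,y_N$, and let $t_{k\ell}=|y_k-y_\ell|$ for $k\ne\ell$. Then (1) converges in the mean for $0<\mu\lambda_{\max}<1+N/2$. If $N\ge4M$, it is mean-square stable for*

$$
0<\mu<\frac N{48\operatorname{Tr}R}.
$$

*Proof:* See Appendix D.

**Theorem 4 (Ceiling for all delays).** *Let $R=\lambda I$. For any delays, mean-square stability implies*

$$
\mu\lambda<\max\big\{6\sqrt{D/M},\ 36D/M\big\}.
$$

*Proof:* See Appendix E.

**Corollary 1 (Optimal range).** *Let $R=\lambda I$ and $N\ge7$. Without delays, $\mu^\star\lambda\le\min\{2,4N/M\}$. With delays:*

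*(a) On every network with $D\le M$, we have $\sup_\tau\mu^\star(\tau)\lambda\asymp\sqrt{D/M}$. Any dispersed pattern of size $L\ge\sqrt{M/D}$ attains this order.*

*(b) On the complete network, $\sup_\tau\mu^\star(\tau)\lambda\asymp\max\{\sqrt{N/M},N/M\}$ for all $N\ge7$ and $M\ge1$.*

*Proof:* See Appendix F.

### E. Convergence Rate

Let $\gamma^\star(\tau)$ be the supremum of all $\gamma$ for which some step-size gives $e^{\gamma i}\,\mathbb E\|\widetilde w_{k,i}\|^2\to0$, for $\sigma=0$, all agents and all initial conditions. This is the best achievable rate per time instant.

**Corollary 2 (When latency is free).** *Let $R=I$, and let the network be complete with $\sqrt M\le N\le M/144$. Without delays, $\gamma^\star\asymp N/M$. With delays:*

*(a) Every dispersed pattern of size $L$ has*

$$
\gamma^\star\asymp\min\Big\{\frac NM,\ \frac1L\sqrt{\frac NM}\Big\}.
$$

*No pattern with link lengths in $[L,2L)$ achieves a larger order.*

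*(b) If all links have length $L$, then $\gamma^\star\le CN/(ML)$.*

*Proof:* See Appendix G.

Suppose that all links have the same length $L\le\sqrt{M/N}$. Lengthening each link by a fixed random amount and retuning $\mu$ then speeds up the algorithm by a factor of order at least $L$, with high probability.

## IV. Examples

The examples are analytical, and we report no simulations. Let $R=I$ and $\mu\le1$. The $k$-th row sum of $K_0(b)$ is $\sum_pb^{2p-2}[S^{2p}]_{kk}$, and $\rho(K_0)$ lies between the smallest and largest row sums. With $b=1-\mu$, these sums have order

- $1/(N\mu)$ on the complete graph;
- $1/(N\mu)+1/D$ on a regular graph whose nontrivial eigenvalues have modulus at most $1/2$;
- $1/(N\mu)+\mu^{-1/2}$ on a ring.

For $D\le M$, Theorem 1 and (8) give the following orders for $\mu^\star$.

| Network | No delays | Dispersed delays of size $L$ |
|---|---|---|
| Complete | $N/M$ | $\min\{NL/M,\ \sqrt{N/M}\}$ |
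| Expander | $\min\{N/M,\ \sqrt{D/M}\}$ | $\min\{NL/M,\ \sqrt{D/M}\}$ |
| Ring | $\min\{N/M,\ M^{-2/3}\}$ | $\min\{NL/M,\ (L/M)^{2/3},\ M^{-1/2}\}$ |

On a fixed network with small $\mu$, the same bounds show that dispersed delays divide the steady-state error by a factor of order $L$. This gives a quantitative explanation for the kind of reduction observed in [1].

As an instance of Theorem 3, take $M=10$ and $N=4800$. The delayed network is mean-square stable for every $\mu<10$. The delay-free network, and each agent on its own, diverges in the mean for $\mu>2$.

## V. Conclusion

Delays do affect the stability of diffusion LMS. We obtained the exact mean-square condition, an order-sharp law for delays of a given size, and the order of the largest range that any delays can produce. The enlarged range compensates for the slowdown up to a threshold, provided that the delays are unequal.

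The results concern constant symmetric delays and nearly regular networks, and the constants are not optimized. Theorem 3 uses the exact additivity of lengths along the line, and it makes no claim about speed. The optimal range for incomplete networks with $D>M$ remains open.

## Appendix A: Proof of Theorem 1

Stack (2) over the agents and solve it:

$$
e^m_i=f^m_i-\mu\sum_{t=1}^{i+1}h_{b_m}(t)\,g^m_{i+1-t},\qquad i\ge-1.
$$

Here $f^m_i=\mathbb Ee^m_i$. Since $(I-bS(z))^{-1}=I+bH_b(z)$, the sequence $f^m$ is a finite combination of shifted impulses and shifted columns of $h_{b_m}$. It is therefore square-summable whenever $K(b_m)$ is finite.

The variables $g^m_{k,i}$ have zero conditional mean given the past, and they are uncorrelated across agents and times. Let $u^m_i$ be the vector with entries $\lambda_m\mathbb E(e^m_{k,i})^2$, and let $n=(n_k)_k$. For Gaussian regressors,

$$
\mathbb E(xx^\top-R)X(xx^\top-R)=RXR+\operatorname{Tr}(RX)R
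$$

for every symmetric $X$. It follows that

$$
u^m_i=\lambda_m(f^m_i)^{\circ2}+\mu^2\lambda_m^2\sum_{t=1}^{i+1}h_{b_m}(t)^{\circ2}\Big(u^m_{i-t}+\sum_{m'}u^{m'}_{i-t}+\sigma^2n\Big). \tag{9}
$$

*Sufficiency.* Let $\sigma=0$. The partial sums $U$ of $(u^m_i)_m$ over time satisfy $U\le F+\mathcal WU$, where $F$ is the finite total of the first term in (9). If $\rho(\mathcal W)<1$, these sums are bounded, and hence $u^m_i\to0$.

*Necessity.* The last $\max t_{k\ell}$ values of the errors $w^o-\psi_{k,i}$ form a state whose second moments obey a finite-dimensional linear recursion. Stability therefore implies exponential decay, and it implies that a steady state exists when $\sigma>0$. An initial error consisting of one impulse at time $-1$ produces a mean response proportional to a column of $h_{b_m}$. Thus every $K(b_m)$ is finite. Now choose an initial condition for which all $e^m_{k,-1}$ are nonzero. Summing (9) with $\sigma=0$ gives $U=F+\mathcal WU$, with $U$ finite and $F$ strictly positive. Hence $\rho(\mathcal W)<1$.

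*Remaining claims.* For nonnegative vectors $u^m$ with sum $u$, the sum of the blocks of $\mathcal W(u^1,\dots,u^M)$ lies between $\Omega u$ and $2\Omega u$. Iterating gives $\omega\le\rho(\mathcal W)\le2\omega$. If all $W_m$ are equal, then $\rho(\mathcal W)=(M+1)\rho(W_1)$, which is (4).

In steady state, (9) gives

$$
\sigma^2\Omega n\le u\le\Omega(2u+\sigma^2n),\qquad \mathrm{EMSE}=\frac1N\sum_k\frac{u_k}{n_k}.
$$

Iterate the upper bound, and use $D\le n_k\le2D$ and $\mathbf 1^\top\Omega^p\mathbf 1\le N\omega^p$. This gives the stated bounds on the EMSE. ∎

## Appendix B: Proof of Theorem 2

Fix $b\in[0,1)$ and a vector $x\ge0$. We prove, under the hypotheses of (a) and (b) respectively, that

$$
x^\top K(b)x\ge\frac{x^\top K_0(b)x}{32L}+\frac12x^\top S^{\circ2}x, \tag{10}
$$

$$
x^\top K(b)x\le\frac{64}Lx^\top K_0(b)x+\frac{C(1+\Delta)}D\|x\|^2. \tag{11}
$$

The theorem follows by setting $b=b_m$, multiplying by $\mu^2\lambda_m^2$ and summing over $m$. One takes $x$ to be $\mathbf 1$ or a Perron vector of $\Omega$ or of its delay-free counterpart.

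We use the following consequence of the Schur product theorem. If $-Y\preceq X\preceq Y$ are real symmetric matrices, then $X^{\circ2}\preceq Y^{\circ2}$. Indeed, the difference is the entrywise product of $Y-X$ and $Y+X$.

### 1) Lower bound

We have $H_b(z)=\sum_{p\ge1}b^{p-1}S(z)^p$, and every coefficient in this sum is nonnegative. Keep the term $p=1$ and, for each $q\ge0$, the block of terms $p=2m$ with $2^{q-1}<m\le2^q$. Block $q$ involves at most $2^{q+2}L$ powers of $z$. Its coefficients sum to

$$
G_q=\sum_{2^{q-1}<m\le2^q}b^{2m-1}S^{2m}\succeq2^{q-1}b^{2^{q+1}-1}S^{2^{q+1}}.
$$

Nonnegativity and the Cauchy–Schwarz inequality give

$$
K(b)\ge S^{\circ2}+\sum_q\frac{G_q^{\circ2}}{2^{q+2}L}.
$$

Put $Q_m=(S^{2m})^{\circ2}$ and $Z=\sum_q2^qb^{2^{q+2}-2}Q_{2^q}$. The preceding two bounds yield

$$
x^\top K(b)x\ge x^\top S^{\circ2}x+\frac{x^\top Zx}{16L}.
$$

The matrices $Q_m$ decrease in the semidefinite order, and $(S^{2m+1})^{\circ2}\preceq Q_m$. Therefore

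$$
K_0(b)-S^{\circ2}\preceq2\sum_{m\ge1}b^{4m-2}Q_m\preceq2Z.
$$

This proves (10).

### 2) A comparison inequality

Write $S_\theta=S(e^{j\theta})$ and $B_\theta=S_\theta(I-bS_\theta)^{-1}S_\theta$. Then $H_b(e^{j\theta})=S_\theta+bB_\theta$, and Parseval's identity gives

$$
K(b)\le2S^{\circ2}+\frac{2b^2}{2\pi}\int_{-\pi}^\pi B_\theta^{\circ2}\,d\theta. \tag{12}
$$

**Lemma 2.** *Let $\eta\in\mathbb R$. Suppose that real symmetric matrices $E$ and $P$ satisfy*

$$
E_{k\ell}\ge b\,s_{k\ell}\,\big|\cos(t_{k\ell}\theta)-\eta\sin(t_{k\ell}\theta)\big|,\qquad I-E\succeq P\succ0.
$$

*Then $x^\top B_\theta^{\circ2}x\le(1+\eta^2)\,x^\top(SP^{-1}S)^{\circ2}x$ for all $x\ge0$.*

*Proof:* Since $S_\theta$ is complex symmetric, we can write $(1+j\eta)(I-bS_\theta)=V+jV'$ with $V$ and $V'$ real symmetric. The entries of $I-V$ are bounded in modulus by those of $E$, and $\rho(E)<1$. Thus $V\succ0$. By the Neumann series, the entries of $V^{-1}$ are bounded in modulus by those of $(I-E)^{-1}$. Moreover,

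$$
(I-bS_\theta)^{-1}=(1+j\eta)V^{-1/2}TV^{-1/2},\qquad T=(I+jV^{-1/2}V'V^{-1/2})^{-1},\qquad\|T\|\le1.
$$

Let $X=\operatorname{diag}(x)$ and

$$
X_1=V^{-1/2}S_\theta^*XS_\theta V^{-1/2},\qquad X_2=V^{-1/2}S_\theta XS_\theta^*V^{-1/2}.
$$

Then

$$
x^\top B_\theta^{\circ2}x=\operatorname{Tr}(XB_\theta XB_\theta^*)=(1+\eta^2)\operatorname{Tr}(X_1TX_2T^*)\le(1+\eta^2)\|X_1\|_F\|X_2\|_F.
$$

Finally,

$$
\|X_1\|_F^2=x^\top(S_\theta V^{-1}S_\theta^*)^{\circ2}x\le x^\top\big(S(I-E)^{-1}S\big)^{\circ2}x\le x^\top(SP^{-1}S)^{\circ2}x.
$$

The first inequality is entrywise, and the second uses the Schur product theorem. The same bound holds for $X_2$. ∎

### 3) Frequencies near $\pi\mathbb Z$

Let $0\le\theta\le1/(4L)$, and put $\varepsilon=L\theta/2$ and $\eta=1$. For $y\in[0,1/2]$, we have $0\le\cos y-\sin y\le1-y/2$. We may therefore take

$$
E=b\big(S-\varepsilon(S-\Lambda)\big),\qquad\Lambda=\operatorname{diag}(1/n_k)\preceq I/2.
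$$

Since $S-\Lambda\succeq I/2-(I-S)$,

$$
I-E\succeq(1-b)I+b(1-\varepsilon)(I-S)+\tfrac{b\varepsilon}2I\succeq\tfrac12\big(I-b(1-\varepsilon)S\big)=:P.
$$

The same $E$ and $P$ serve for $-\theta$, with $\eta=-1$, and after a shift of the frequency by $\pi$.

Hilbert's inequality [16] states that $\int_0^1(\sum_{p\ge0}a_pr^p)^2dr\le\pi\sum_pa_p^2$ for real $a_p$. Apply it to each entry of

$$
SP^{-1}S=2\sum_{p\ge0}(1-\varepsilon)^pb^pS^{p+2}.
$$

The complement of $\Theta$ consists of four intervals, on each of which $|d\theta|=2|d\varepsilon|/L$. By Lemma 2, their contribution to the quadratic form of (12) is at most

$$
\frac{64}L\sum_{p\ge0}b^{2p+2}x^\top(S^{p+2})^{\circ2}x\le\frac{64}Lx^\top K_0(b)x.
$$

### 4) The remaining frequencies

For $\theta\in\Theta$, take $\eta=0$ and $E_{k\ell}=s_{k\ell}|\cos(t_{k\ell}\theta)|$. For $f\in\mathbb R^N$, put $a_k=|f_k|/\sqrt{n_k}$. Then

$$
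f^\top(I-E)f\ge\sum_k(1-|\cos\theta|)a_k^2+\sum_{e=\{k,\ell\}}\big(a_k^2+a_\ell^2-2|\cos(t_e\theta)|a_ka_\ell\big). \tag{13}
$$

The term of agent $k$ is at least $\frac12a_k^2\sin^2\theta$. The term of link $e$ is at least $\frac12(a_k^2+a_\ell^2)\sin^2(t_e\theta)$, and it is also at least $(a_k-a_\ell)^2$.

If $D\ge7$, the right-hand side of (13) is therefore at least $\frac12\sum_kY_ka_k^2$. Suppose that $D\le6$. For $e\in\mathcal E_k$ with an endpoint $u$, following a path within $\mathcal E_k$ gives

$$
a_k^2\sin^2(t_e\theta)\le2a_u^2\sin^2(t_e\theta)+12\sum_{\{v,v'\}\in\mathcal E_k}(a_v-a_{v'})^2.
$$

All degrees are at most 12, so each link belongs to a bounded number of the sets $\mathcal E_k$. Hence (13) is at least $c\sum_kY_ka_k^2$.

In both cases, Lemma 2 applies with $P=c\operatorname{diag}(Y_k/D)$. The $k$-th row sum of $(SP^{-1}S)^{\circ2}$ is

$$
[SP^{-1}S^2P^{-1}S]_{kk}\le[SP^{-2}S]_{kk}=C\sum_\ell s_{k\ell}^2\,\frac{D^2}{Y_\ell^2}.
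$$

After integration over $\Theta$, we obtain a symmetric nonnegative matrix with row sums at most $C\Delta/D$. Together with (12), step 3 and $\rho(S^{\circ2})\le1/D$, this proves (11). ∎

## Appendix C: Proof of Lemma 1

Fix $\theta\in\Theta$, and let $\varphi=\operatorname{dist}(\theta,\pi\mathbb Z)$. For $t$ uniform on $\{L,\dots,2L-1\}$, put $\chi(u)=\mathbb Ee^{-u\sin^2(t\theta)}$. We claim that

$$
\chi(1)\le e^{-c_1},\qquad\chi(u)\le C(u^{-1/2}+\varphi)\quad(u\ge1), \tag{14}
$$

with an absolute constant $c_1>0$.

For the first bound, it suffices to show that $\mathbb E\sin^2(t\theta)\ge c$. This is immediate for $L=1$. For $L\ge2$, let $q=\lceil1/(16\varphi)\rceil\le L/2$. Then $q\varphi\in[1/16,\,1/16+\pi/2]$, and

$$
\sin^2(t\theta)+\sin^2((t+q)\theta)\ge\tfrac12\sin^2(q\varphi)\ge c.
$$

Sum this over the $L-q\ge L/2$ admissible values of $t$.

For the second bound, note that the points $t\varphi$ meet at most $L\varphi/\pi+2$ of the intervals of length $\pi$ centered on $\pi\mathbb Z$. Within each interval they are spaced by $\varphi$. Since $\sin^2y\ge4y^2/\pi^2$ for $|y|\le\pi/2$, each interval contributes at most $1+C/(\varphi\sqrt u)$ to $L\chi(u)$. Now use $1/L\le4\varphi$. This proves (14).

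Let $c_2=c_1/14$. We have $|\mathcal E_k|-5\ge D/7$ and

$$
Y_k^{-2}\,\mathbb 1\{Y_k\le c_2D\}\le e^{c_2D}\int_1^\infty ue^{-uY_k}\,du.
$$

By independence, the monotonicity of $\chi$, and (14), the expectation of the right-hand side is at most

$$
e^{c_2D}\chi(1)^{|\mathcal E_k|-5}\int_1^\infty u\,\chi(u)^5e^{-4u\varphi^2/\pi^2}du\le Ce^{-c_2D}.
$$

Let $\Delta_k$ be the term of agent $k$ in (5). It is at most $c_2^{-2}$ plus a nonnegative random variable with mean at most $CD^2e^{-c_2D}$. Markov's inequality gives $\mathbb P(\Delta_k>CT)\le e^{-cD}/T$ for $T\ge1$. A union bound proves the first claim.

The event $\{\Delta_k>CT\}$ depends only on the lengths in $\mathcal E_k$, so it shares variables with at most $CD$ other such events. The Lovász local lemma [17] states the following. If each event has probability at most $p$ and is independent of the collection of all but $r$ others, and if $ep(r+1)\le1$, then with positive probability none occurs. This condition holds for a sufficiently large absolute value of $T$, which defines $\Delta_0$. ∎

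## Appendix D: Proof of Theorem 3

Here $s_{k\ell}=1/N$, and

$$
NS(z)=\big[z^{|y_k-y_\ell|}\big]+(z-1)I.
$$

On the unit circle, the Hermitian part of the first matrix is $[\cos(\theta(y_k-y_\ell))]$. This is positive semidefinite, because it is the Gram matrix of the vectors $(\cos\theta y_k,\sin\theta y_k)$.

Let $b<0$ and $\beta=|b|/N<1/2$. The Hermitian part of $I-bS(z)$ is then at least $(1-2\beta)I$ on the circle. By harmonicity, the same holds on the closed disk. Thus $G(z)=(I-bS(z))^{-1}$ is analytic on a neighborhood of the disk, and the mean error decays exponentially. Together with the case $|b|<1$, where $\|bS(z)\|<1$ on the disk, this proves the claim about the mean.

Multiplying the bound on the Hermitian part by $G^*$ and $G$ gives

$$
(1-2\beta)G^*G\preceq(G+G^*)/2.
$$

Let $\langle\cdot\rangle$ denote the average over the circle. Since $\langle G\rangle=G(0)=I$ and $bH_b=G-I$,

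$$
b^2\langle H_b^*H_b\rangle=\langle G^*G\rangle-I\preceq\frac{2\beta}{1-2\beta}I.
$$

The diagonal entries of $\langle H_b^*H_b\rangle$ are the row sums of $K(b)$. These sums are therefore at most $4/(N|b|)$ when $\beta\le1/4$.

For $|b|<1$, apply the triangle inequality to the rows of $H_b=S(z)+bS(z)H_b$. This bounds the row sums of $K(b)$ by $1/(N(1-|b|)^2)$.

Put $\nu=\mu\lambda_m$, and use the first bound for $3/2\le\nu\le N/4$ and the second for $\nu<3/2$. In both cases, the row sums of $W_m$ are at most $(1+12\nu)/N$. The hypotheses imply $\nu\le N/4$ for every $m$, and hence

$$
\omega\le\frac{M+12\mu\operatorname{Tr}R}N<\frac12.
$$

Theorem 1 gives stability. ∎

## Appendix E: Proof of Theorem 4

Let $b=1-\mu\lambda$. By Theorem 1, $K=K(b)$ is finite. Put

$$
B=\max\{1,|b|\},\qquad q=\max\{1,\lfloor D/(2B)\rfloor\}\ge D/(4B).
$$

Choose an agent $k$ with the smallest row sum of $K$, so that this sum is at most $\rho(K)$. Let $U$ consist of $q$ members of $\mathcal N_k$ with the smallest lengths $t_{k\ell}$.

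Write $h=h_b$, and recall that $h(t)=0$ for $t\le0$. For $\ell\in U$, the identity $H_b=S(z)+bS(z)H_b$ gives

$$
h_{k\ell}(t_{k\ell})=s_{k\ell}+b\sum_{u\in U}s_{ku}\,h_{u\ell}(t_{k\ell}-t_{ku}). \tag{15}
$$

Only $u\in U$ can contribute, because a contribution requires $t_{ku}<t_{k\ell}$.

Regard (15) as an identity between vectors indexed by $\ell\in U$. The left-hand side has norm at most $\sqrt{\rho(K)}$. The first term on the right has norm at least $\sqrt q/(2D)$. The last term vanishes if $q=1$. Otherwise, with $\mathbf 1_U$ the indicator vector of $U$, its norm is at most

$$
\frac{|b|}D\sum_{u\in U}\Big(\sum_{\ell\in U}K_{u\ell}\Big)^{1/2}
\le\frac{|b|}D\sqrt{q\,\mathbf 1_U^\top K\mathbf 1_U}
\le\frac{|b|q}D\sqrt{\rho(K)}\le\frac12\sqrt{\rho(K)}.
$$

Therefore $\rho(K)\ge q/(9D^2)\ge1/(36DB)$. Since $B\le\max\{1,\mu\lambda\}$, condition (4) gives

$$
\mu^2\lambda^2M<36D\max\{1,\mu\lambda\},
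$$

which is the claim. ∎

## Appendix F: Proof of Corollary 1

Take $\lambda=1$. Without delays, mean stability requires $\mu<2$. The Perron eigenvector of $S$ gives $[S^{2p}]_{kk}\ge n_k/\sum_\ell n_\ell\ge1/(2N)$. Hence $\omega_0\ge\mu M/(4N)$ for $\mu<2$, and stability requires $\mu<4N/M$.

The upper bounds in (a) and (b) follow from Theorem 4. For the lower bounds, note that $[S^{2p}]_{kk}\le1/D$ gives $\omega_0\le\mu M/D$ for $\mu\le1$. For a dispersed pattern, (8) then gives

$$
\omega\le C\Big(\frac{\mu M}{DL}+\frac{\mu^2M}D\Big).
$$

If $D\le4M$ and $L\ge\sqrt{M/D}$, this is below $1/2$ for all $\mu\le c\sqrt{D/M}$. This proves (a), and also (b) for $N\le4M$. For $N\ge4M$, part (b) follows from Theorem 3. ∎

## Appendix G: Proof of Corollary 2

Without delays, all agents hold the same estimate. Its mean-square error is multiplied at each step by $(1-\mu)^2+\mu^2(M+1)/N$, whose minimum is $1-N/(N+M+1)$. Thus $\gamma^\star\asymp N/M$. We also have $\omega_0=\mu M/(N(2-\mu))$.

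*Upper bound on the rate.* Let the link lengths lie in $[L,2L)$. By Theorem 4, every stable step-size satisfies $\mu<1/2$. Put $b=1-\mu$, and choose $r>1$ with $b\rho(S(r))=1$. If $v$ is the Perron vector of $S(r)$, then $r^{-i}v$ solves the mean of (2). Jensen's inequality gives

$$
\rho(S(r))\ge\mathbf 1^\top S(r)\mathbf 1/N\ge r^{L/2}.
$$

Hence $\log r\le4\mu/L$, and the mean-square rate is at most $8\mu/L$. By (6), stability requires $\mu\le C\min\{NL/M,\sqrt{N/M}\}$. This proves the upper bound in (a).

*Lower bound on the rate.* Let the pattern be dispersed. Take $\mu=c\min\{NL/M,\sqrt{N/M}\}$ and $\gamma=\mu/(4L)$. Multiplying (9) by $e^{\gamma i}$ replaces $h_b(t)^{\circ2}$ by $e^{\gamma t}h_b(t)^{\circ2}$. A path with $p$ hops has length at most $2Lp$, and $be^{\gamma L}\le1-\mu/2$. Therefore

$$
\sum_te^{\gamma t}h_b(t)^{\circ2}\le e^{2\gamma L}K(be^{\gamma L})\le2K(1-\mu/2).
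$$

By (8) at step-size $\mu/2$, we have $2\mu^2(M+1)\rho(K(1-\mu/2))<1$ when $c$ is small enough. The sufficiency argument of Appendix A now gives $e^{\gamma i}\,\mathbb E\|\widetilde w_{k,i}\|^2\to0$.

*Equal lengths.* All $p$-hop paths without self-loops have length $pL$, and their total weight from any agent is $(1-1/N)^p$. By nonnegativity and the Cauchy–Schwarz inequality, every row sum of $K(b)$ is at least

$$
\frac1N\sum_{p\ge1}b^{2p-2}\Big(1-\frac1N\Big)^{2p}\ge\frac1{8(N\mu+1)}.
$$

Condition (4) then forces $\mu^2M<8(N\mu+1)$. Since $N\ge\sqrt M$, this gives $\mu\le11N/M$. The rate bound $8\mu/L$ proves (b). ∎
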